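# Runtime Analysis of Cartesian Genetic Programming in Evolving Parity: Polynomial Bounds with Nonlinear Gates, Redundant Nodes and Size Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parity is the standard example of a Boolean function on which Genetic Programming provably fails. For Cartesian Genetic Programming (CGP), Dang, Kalkreuth and Opris proved an exponential lower bound when XOR is the only gate and almost no node is spare. We show that CGP can nevertheless evolve every parity of at least two of its $n$ inputs from the complete training set in polynomially many fitness evaluations. We use three ingredients. The function set includes nonlinear gates. Program size enters selection, as a second objective or as a multiplicative penalty. The number $D$ of function nodes satisfies $n^c\le D\le 2^n$, for a large absolute constant $c$.

With the gates AND, OR, NAND, NOR, XOR and XNOR and probabilistic mutation, the penalised (1+1) CGP needs $O(D^4)$ expected evaluations from every initial program. With single active-gene mutation and a suitable set of five functions, it needs $O(D^3)$. The same bounds hold for all $D\ge n-1$ if the initial program is correct on more than half of the rows.

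Neither the nonlinear gates nor the redundancy can be dropped. From a random initial program, the parity of all $n$ inputs takes $\Omega(2^n/\sqrt n)$ expected evaluations with affine gates, for every $D$. It takes $e^{\Omega(n)}$ with any binary gates if $D=O(n)$.

## 1 Introduction

Genetic Programming (GP) searches for a program that matches given examples by repeatedly varying and selecting candidates. Tree-based GP (TGP) stores a candidate as an expression tree [6]. Cartesian GP (CGP) stores it as an acyclic graph on a fixed number of nodes, many of which may be disconnected from the output [10]. Parity has been a benchmark for both since their introduction.

Runtime analyses have so far been negative about this benchmark. Mambrini and Oliveto [9] proved an exponential lower bound for TGP with the function set $\{\mathrm{XOR}\}$. Dang, Kalkreuth and Opris [2] proved one for CGP with the same function set and $n-1\le D\le(1+d)n$ function nodes, for a small constant $d<10^{-2}$. Both papers relate their result to Valiant's theorem that parities are not evolvable [16].

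Valiant's theorem concerns fitness values known to polynomial precision, whereas the complete training set gives exact values. With XOR gates alone this makes no difference, since every wrong program errs on exactly half of the rows. With other gates it does: the disjunction of all inputs agrees with their parity on one row more than half. We ask whether ordinary CGP mutations can find such a tiny advantage and grow it into an exact solution.

**Our contribution:** We show that they can, provided selection also takes program size into account. We consider a (1+1) CGP with a size penalty, and a Pareto-based CGP that minimises error and size. Both use the complete training set. We analyse three combinations of mutation operator, function set and size measure, listed in Table 1.

- For every $D\ge n-1$, any program that is correct on more than half of the rows is turned into an exact solution in an expected number of evaluations polynomial in $D$ (Theorem 2). The reason is an identity valid for circuits of any shape. At the last nonlinear gate, a small mutation either doubles the advantage, or shrinks the circuit while keeping the advantage positive.
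- For $n^c\le D\le 2^n$, a uniformly random CGP program has a positive advantage with constant probability (Theorem 6). Inactive nodes cost nothing in size, so CGP can sample such programs even under strong size pressure.
- Hence, in this range of $D$, both algorithms evolve parity from every initial program in an expected number of evaluations polynomial in $D$ (Theorem 7). The same configuration works for every subset of at least two relevant inputs.
- From a random initial program, the parity of all inputs takes exponential time if the gates are affine or if $D=O(n)$ (Theorem 8). This holds with or without size control. It extends the lower bound of [2] to all $D$, and for linear $D$ to all sets of binary gates.

So two resources that a solution does not need, nonlinear gates and spare nodes, together give an exponential speedup. The result is qualitative: our proof gives $c=60000$, which we have not tried to reduce. As in [2], we count fitness evaluations, each of which inspects $2^n$ rows. Whether size control is necessary remains open.

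**Related work:** The closest work is [2], which also gives polynomial bounds for conjunctions built from AND gates. The same authors later analysed CGP on the Max problem [3]. For TGP, conjunctions have been studied with non-minimal function sets [4], and the survey [8] collects the negative results on parity. We know of no published polynomial bound for a mutation-based GP that evolves parity from the complete training set.

Experiments have long suggested our ingredients. Poli and Page [13] solved large parity instances using a rich set of binary gates. Bleuler et al. [1] found size useful as a second objective on parity. Miller and Smith [11] observed that CGP profits from very large genotypes. Our Pareto-based algorithm is the CGP counterpart of Neumann's SMO-GP [12].

The identity in Section 3 is the Fourier expansion of AND, applied to one gate in the manner of gate elimination. Studying random formulas through linear tests, with XOR gates amplifying and AND gates raising the degree, goes back to Razborov [14] and Savický [15]. Section 4 adapts this idea to random CGP graphs, in which subcircuits are shared. The symmetry argument of Section 5 is in the spirit of unbiased black-box complexity [7].

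## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, identify truth values with $0$ and $1$, and denote exclusive disjunction by $\oplus$. A Boolean function is *affine* if it is an exclusive disjunction of some of its arguments and a constant. Otherwise it is *nonlinear*.

### 2.1 Cartesian Genetic Programming

We use the model of [2] with arity two and one output. There are $N=n+D$ nodes, indexed from $0$. The first $n$ are the inputs $x_1,\dots,x_n$, and the other $D\ge n-1$ are function nodes.

Function node $j$ has a function gene, which selects an element of the function set $F$, and two connection genes in $\{0,\dots,j-1\}$. The output gene selects one of the $N$ nodes. A program thus has $\ell=3D+1$ genes, and in a *uniformly random program* they are independent and uniform. A node is *active* if a path of connections leads from it to the output. The genes of active nodes and the output gene are also called active.

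To *mutate* a gene is to give it a different value chosen uniformly at random, if there is one. We consider two operators.

- *Probabilistic mutation* mutates each gene independently with probability $1/\ell$.
- *Single active-gene mutation* (SAM) [5] keeps mutating uniformly chosen genes, and stops once it has changed a gene that is active in the parent.

We use two measures for the size $s(y)$ of a program $y$. The *node count* is the number of active function nodes. The *gate count* is the number of active function nodes that are *proper*, meaning that the function depends on both arguments and the two connections differ. In the gate count, wires, inverters and constants are free, as is usual in circuit complexity.

### 2.2 Learning Parity Functions with CGP

The target $h$ is $\bigoplus_{i\in P}x_i$ or its negation, for some $P\subseteq[n]$ with $|P|\ge2$. We write $\mathrm{XOR}_n$ for the parity of all inputs. The error $f(y)$ is the number of rows $\alpha\in\{0,1\}^n$ with $y(\alpha)\ne h(\alpha)$. The *advantage* of $y$ is

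$$A(y):=2^{n-1}-f(y)=\frac12\sum_{\alpha}(-1)^{y(\alpha)\oplus h(\alpha)} .$$

It is an integer, and negating $y$ changes its sign. Every affine function other than $h$ and $\neg h$ has advantage $0$.

Both algorithms start from one program. Their *runtime* is the number of evaluations until a program computing $h$ is generated.

**Algorithm 1: the (1+1) CGP$_\lambda$.** In each iteration, mutate the current program $x$ to obtain $y$. Replace $x$ by $y$ if $A(y)\lambda^{-s(y)}\ge A(x)\lambda^{-s(x)}$.

**Algorithm 2: the SMO-CGP.** Say that $y$ *weakly dominates* $z$ if $f(y)\le f(z)$ and $s(y)\le s(z)$, and *dominates* $z$ if one of the inequalities is also strict. In each iteration, mutate a uniformly chosen member of the population to obtain $y$. Unless some member dominates $y$, remove all members that $y$ weakly dominates and add $y$.

For $\lambda=1$, Algorithm 1 is the (1+1) CGP of [2]. The population of Algorithm 2 has at most one program of each size, hence at most $D+1$ members.

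A function set is *admissible* if it is obtained from $\{\mathrm{AND},\mathrm{NOR},\mathrm{XOR},\mathrm{XNOR}\}$ by adding any of the following, or none:

- the pair OR, NAND;
- the function $\mathrm{BUF}(a,b)=a$;
- the function $\mathrm{NOT}(a,b)=\neg a$;
- the constant FALSE.

Thus $K:=|F|\le9$. The main example is $F_6:=\{\mathrm{AND},\mathrm{OR},\mathrm{NAND},\mathrm{NOR},\mathrm{XOR},\mathrm{XNOR}\}$.

**Table 1.** The settings for the upper bounds, each with an exponent $\kappa$.

| Setting | Mutation | Function set | Size | $\kappa$ |
|---|---|---|---|---|
| (a) | probabilistic | any admissible set | gate count | 3 |
| (b) | SAM | admissible, with FALSE, without OR and NAND | gate count | 2 |
| (c) | probabilistic | $F_6$ | node count | 5 |

## 3 Analysis of Growing a Positive Advantage

We first show that a wrong program with positive advantage always has a useful neighbour, whatever its structure.

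**Lemma 1.** *Consider any setting of Table 1. Let $1<\theta\le2$, and let $y$ be a program with $A(y)>0$ that does not compute $h$. With probability $\Omega(D^{-\kappa})$, mutating $y$ gives a program $y'$ satisfying one of the following:*

*(i) $s(y')\le s(y)$ and $A(y')\ge\theta A(y)$;*

*(ii) $s(y')<s(y)$ and $A(y')>\frac{2-\theta}{3}A(y)$.*

*Proof.* Let $\psi$ be one of AND, NOR, OR, NAND. Put $(\gamma,\xi):=(0,\mathrm{XNOR})$ for the first two, and $(\gamma,\xi):=(1,\mathrm{XOR})$ for the last two. For all bits $a,b$, exactly three of the four values

$$\gamma,\qquad \psi(a,a),\qquad \psi(b,b),\qquad \xi(a,b)$$

equal $\psi(a,b)$. For AND, the values are $(0,0,0,1)$ at $00$, $(0,0,1,0)$ at $01$ and $(0,1,1,1)$ at $11$. The claim for NOR follows by negating both arguments, and for NAND and OR by negating all values.

Now let a node $g$ compute $\psi(a,b)$ from nodes $a$ and $b$. Let $y_1,\dots,y_4$ be the outputs obtained by replacing its value with the four values above. Suppose that the output of $y$ is $r\oplus g$, where $r$ depends only on nodes before $g$. On each row, three of the $y_i$ agree with $y$ and one disagrees. Summing over the rows gives

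$$A(y_1)+A(y_2)+A(y_3)+A(y_4)=2A(y). \tag{1}$$

So either $A(y_4)\ge\theta A(y)$, or $A(y_i)>\frac{2-\theta}3A(y)$ for some $i\le3$. It remains to choose $g$ and to realise the $y_i$ by mutations. Since $A(y)>0$ and $y\ne h$, the function $y$ is not affine.

**Settings (a) and (b).** Let $g$ be the last active proper node with a nonlinear function. Every later active node computes an affine function of its arguments. Hence the output is either $r\oplus g$ or $r$, where $r$ depends only on nodes before $g$.

We obtain $y_4$ by changing the function gene of $g$, which preserves the size. We obtain $y_2$ or $y_3$ by setting one connection of $g$ equal to the other. In setting (b) we have $\gamma=0$, and obtain $y_1$ by changing the function to FALSE. In setting (a) we obtain $y_1$ by making $g$ compute $\mathrm{XOR}(a,a)$ or $\mathrm{XNOR}(a,a)$, which changes two genes.

In $y_1,y_2,y_3$ the node $g$ is no longer proper and no new node is active, so the size drops. If the output is $r\oplus g$, the required program exists by (1). If it is $r$, then $y_2$ satisfies (ii).

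In setting (a), the required change has probability at least $1/(e\ell^2KN)=\Omega(D^{-3})$. In setting (b), SAM makes it in its first step and stops, with probability at least $1/(\ell KN)=\Omega(D^{-2})$.

**Setting (c).** Let $g$ be the last active node with a nonlinear function. We say that a node is *read* by each active connection or output gene pointing to it. To *bypass* a node that is read once is to redirect that gene to one of the node's arguments, which lowers the node count.

It suffices to produce the desired function up to negation. Indeed, a program with non-zero advantage has its output connected to a function node, and $F_6$ is closed under negation. So one more function gene corrects the sign.

*Case 1: Every active node from $g$ onwards is read exactly once.* Then the output is $r\oplus g$ and (1) applies. Changing the function of $g$ gives $y_4$. Bypassing $g$ gives $y_2$ or $y_3$ up to negation. If $A(y_1)>0$, then $y_1$ is not constant, so $g$ is read by an XOR or XNOR node. Bypassing that node towards its other argument gives $y_1$ up to negation.

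*Case 2: Otherwise.* Let $v\ge g$ be the last node that is read at least twice. The active nodes after $v$ form a tree of XOR and XNOR gates with $v$ at two or more leaves. Two of these leaves cancel. If they have different parents, remove them one after the other by bypassing their parents. If they have the same parent, that parent is constant and so is not the root. In that case remove it by bypassing its own parent. Either way we get $y$ up to negation with fewer active nodes, so (ii) holds.

In both cases we change at most two connection or output genes and one function gene. This has probability at least $1/(e\ell^3KN^2)=\Omega(D^{-5})$. ∎

The fitness-level method [17] now applies, with levels defined by the size and the logarithm of the advantage.

**Theorem 2.** *Consider any setting of Table 1, any $D\ge n-1$ and a constant $\lambda>3$. Once a program with positive advantage has been generated, the expected remaining runtime is $O(D^{\kappa+1})$ for the (1+1) CGP$_\lambda$ and $O(nD^{\kappa+2})$ for the SMO-CGP.*

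*Proof.* For the (1+1) CGP$_\lambda$, the value $A(x)\lambda^{-s(x)}$ never decreases, and from now on it lies in $[\lambda^{-D},2^{n-1}]$. Apply Lemma 1 with $\theta:=2\lambda/(\lambda+3)>1$. Since $\lambda(2-\theta)/3=\theta$, both outcomes multiply this value by at least $\theta$. That can happen only $O(n+D)=O(D)$ times, and each occurrence takes $O(D^\kappa)$ expected iterations.

For the SMO-CGP, let $y$ be the smallest member of the population with positive advantage. It can only be removed by a program that weakly dominates it. So the pair $(s(y),-\lfloor\log_2A(y)\rfloor)$ never increases in lexicographic order, and it takes at most $n(D+1)$ values.

With probability at least $1/(D+1)$ the parent is $y$. By Lemma 1 with $\theta=2$, the offspring then has, with probability $\Omega(D^{-\kappa})$, either twice the advantage or more at no greater size, or a positive advantage at a smaller size. No member dominates such an offspring, so the pair decreases. Each decrease therefore takes $O(D^{\kappa+1})$ expected iterations. ∎

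For example, the disjunction of all inputs has advantage $1$ for $\mathrm{XOR}_n$. With $F_6$ and the minimal $D=n-1$, the (1+1) CGP$_\lambda$ in setting (a) turns it into $\mathrm{XOR}_n$ in $O(n^4)$ expected evaluations.

## 4 Analysis of Finding a Positive Advantage

The number of ones in the truth table of $h$ is $2^{n-1}$, which is even. So any function with an odd number of ones has an odd, hence non-zero, advantage. We show that a large random program has an odd number of ones with constant probability.

Throughout this section, $F$ is admissible and $\eta:=1/20$. We use that

$$\tfrac{10}9(1-\eta)^2\ge1,\qquad \tfrac{10}9(1-\eta)\ge1+\eta,\qquad \tfrac19\ge(1+\eta)\eta. \tag{2}$$

For a set $T\subseteq\{0,1\}^n$ and a Boolean function $u$, let $\langle T,u\rangle:=\bigoplus_{\alpha\in T}u(\alpha)$. For a distribution $\mu$ on Boolean functions, let

$$q(\mu,T):=\Pr_{u\sim\mu}(\langle T,u\rangle=1).$$

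Let $\Gamma\mu$ be the distribution of $\psi(u,v)$, where $\psi$ is uniform in $F$, the functions $u,v$ are drawn from $\mu$, and all three are independent.

**Lemma 3.** *Let $q:=q(\mu,T)$ and $q':=q(\Gamma\mu,T)$. If $|T|$ is even, then $\frac{10}9q(1-q)\le q'\le\frac89$. If $|T|$ is odd, then $q'\ge\frac19$.*

*Proof.* If $|T|$ is odd, exactly one of XOR and XNOR gives $\langle T,\psi(u,v)\rangle=1$, so $q'\ge1/K$.

Let $|T|$ be even, so that negation does not affect $\langle T,\cdot\rangle$. Condition on $\langle T,u\rangle\ne\langle T,v\rangle$, which has probability $2q(1-q)$.

- XOR and XNOR both give $1$.
- Exactly one of AND and NOR gives $1$, since their exclusive disjunction is $u\oplus v\oplus1$. The same holds for OR and NAND.
- By symmetry, BUF and NOT each give $1$ with probability $1/2$.

Allowing for FALSE, the expected number of functions giving $1$ is at least $2+(K-3)/2=(K+1)/2$. Thus $q'\ge\frac{K+1}Kq(1-q)\ge\frac{10}9q(1-q)$.

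With probability at least $1/2$ we have $\langle T,u\rangle=\langle T,v\rangle$, and then XOR and XNOR both give $0$. So $q'\le1-1/K\le8/9$. ∎

The next lemma shows that the early nodes of a random program distinguish every row from the all-zero row $\mathbf 0$. The fraction of nodes that do so is bounded below by a quantity that does not depend on how many nodes we take.

**Lemma 4.** *Let $n\ge20$, $n\le M\le\min\{N,e^n\}$ and $\delta:=1/(2n^{81})$. With probability at least $1-2/n$, a uniformly random program has the following property. For every $\alpha\ne\mathbf 0$, at least $\delta M$ of its first $M$ nodes take different values on $\alpha$ and $\mathbf 0$.*

*Proof.* Fix $\alpha$ with $j\ge1$ ones. Let $k_t$ count the nodes among the first $t$ that distinguish $\alpha$ from $\mathbf 0$. Then $k_t\ge k_n=j$. Apply Lemma 3 to $T=\{\mathbf 0,\alpha\}$ and the uniform distribution on the first $t$ nodes. Given these nodes, $k_{t+1}=k_t+1$ has probability at least $\frac{10}9\frac{k_t}t(1-\frac{k_t}t)$.

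Put $\sigma:=\eta j$ and

$$\Phi_t:=\Big(\frac{t}{k_t-1/2}\Big)^{\sigma},$$

so that $\Phi_n\le(2n)^\sigma$. Write $k=k_t$.

*Case 1: $k\le\eta t$.* We have $\ln\frac{k+1/2}{k-1/2}\ge\frac1k$ and $\sigma/k\le\eta$. So an increment multiplies $(k-1/2)^{-\sigma}$ by at most $e^{-\sigma/k}\le1-(1-\eta)\sigma/k$. By (2), the conditional expectation of $\Phi_{t+1}/\Phi_t$ is at most

$$e^{\sigma/t}\Big(1-\tfrac{10}9(1-\eta)^2\tfrac\sigma t\Big)\le e^{\sigma/t}\Big(1-\tfrac\sigma t\Big)\le1 .$$

*Case 2: $k>\eta t$.* Then $\Phi_t\le(2/\eta)^\sigma\le(2n)^\sigma$. Hence $\Phi_{t+1}-\Phi_t\le(e^{\sigma/t}-1)\Phi_t\le\frac{2\sigma}t(2n)^\sigma$.

Summing over $t$ gives $\mathrm E[\Phi_M]\le(2n)^\sigma(1+2\sigma\ln M)\le n^2(2n)^\sigma$. If $k_M<\delta M$, then $\Phi_M>\delta^{-\sigma}=(2n)^\sigma n^{4j}$. By Markov's inequality, this has probability at most $n^{2-4j}$. There are at most $n^j$ rows with $j$ ones, and $\sum_{j\ge1}n^{2-3j}\le2/n$. ∎

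For the later nodes we first study an idealised model without sharing. Given a distribution $\mu_M$, define

$$\mu_{t+1}:=\frac{t\mu_t+\Gamma\mu_t}{t+1},\qquad\text{that is,}\qquad \mu_t=\frac1t\Big(M\mu_M+\sum_{j=M}^{t-1}\Gamma\mu_j\Big). \tag{3}$$

We compare $\mu_t$ with long conjunctions. Draw $d$ independent functions from $\mu_M$, negate those that vanish at $\mathbf 0$, and take the product. Let $\nu_d$ be the distribution of the result.

**Lemma 5.** *Let $M\ge2$ and let $d$ be a power of two. For all $t\ge2Md^{240}$ and all $T\subseteq\{0,1\}^n$, we have $q(\mu_t,T)\ge\eta\,q(\nu_d,T)$.*

*Proof.* Fix $T$, and let $q_t:=q(\mu_t,T)$ and $z_t:=\min\{q_t,\eta\}$. By Lemma 3, $(t+1)q_{t+1}$ is at least $tq_t+\frac{10}9q_t(1-q_t)$ if $|T|$ is even, and at least $tq_t+\frac19$ if $|T|$ is odd. Both expressions increase with $q_t\in[0,1]$, so we may replace $q_t$ by $z_t$. Then (2) gives $q_{t+1}\ge z_t(1+\frac\eta{t+1})$. Consequently,

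$$z_t\text{ is non-decreasing, and}\quad z_{2t}\ge\min\{\eta,(1+\eta/2)z_t\}. \tag{4}$$

Call $(t,d)$ *good* if $q(\mu_t,T)\ge\eta\,q(\nu_d,T)$ for all $T$. The right-hand side is at most $\eta$, so by (4) a good pair stays good when $t$ increases.

The pair $(2M,1)$ is good. If $|T|$ is even, then $q(\nu_1,T)=q_M$ and $z_{2M}\ge z_M\ge\eta q_M$. If $|T|$ is odd, then $q_{2M}\ge1/18>\eta$ by (3) and Lemma 3.

Now suppose that $(t,d)$ is good, and let $j\ge t$. Draw $u,v$ from $\mu_j$ and $w,w'$ from $\nu_d$, independently. For fixed $u$, we have $\langle T,uv\rangle=\langle T\cap u^{-1}(1),v\rangle$. We can therefore apply the assumption to each factor in turn:

$$\Pr(\langle T,uv\rangle=1)\ge\eta\Pr(\langle T,uw\rangle=1)\ge\eta^2\Pr(\langle T,w'w\rangle=1)=\eta^2q(\nu_{2d},T).$$

AND is chosen with probability at least $1/9$. So (3) yields $z_{2t}\ge\frac{\eta^2}{18}q(\nu_{2d},T)$. Since $(1+\eta/2)^{239}\ge360=18/\eta$, applying (4) another $239$ times shows that $(2^{240}t,2d)$ is good. The lemma follows by induction. ∎

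**Theorem 6.** *Let $F$ be admissible, $c:=60000$ and $n^c\le D\le2^n$. A uniformly random program has positive advantage with probability $\Omega(1)$.*

*Proof.* Let $\delta$ be as in Lemma 4. Let $d$ be the power of two with $n/\delta\le d<2n/\delta=4n^{82}$, and let $M:=\lfloor N/(4d^{240})\rfloor$. Then $n\le M\le e^n$ and $N/M\le8d^{240}$.

Fix the first $M$ nodes, and assume that they have the property in Lemma 4. Let $\mu_M$ be the function computed by a uniformly chosen one of them, and let $T:=\{0,1\}^n$.

**The idealised model.** Each factor of a sample from $\nu_d$ equals $1$ at $\mathbf 0$, and vanishes at any given other row with probability at least $\delta$. So the product is the indicator of $\mathbf 0$, except with probability at most $2^ne^{-\delta d}\le1/2$. Hence $q(\nu_d,T)\ge1/2$.

For $j\ge N/2$, Lemma 5 now gives $q_j:=q(\mu_j,T)\ge1/40$. For such $j$ we also have $1-q_j\ge1/18$, by (3) and the upper bound in Lemma 3.

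By (3), the following recursive procedure samples from $\mu_t$. Draw an index $j$ uniformly from $\{0,\dots,t-1\}$. If $j<M$, return the function of node $j$. Otherwise create a gate with a uniform function from $F$, and apply it to two independent samples from $\mu_j$.

Run this procedure with $t=N$. Let $\mathcal E$ be the event that the root is an XOR or XNOR gate and the result has an odd number of ones. The first index is at least $N/2$ with probability at least $1/3$. Given such an index $j$, the event $\mathcal E$ has probability $\frac2K\cdot2q_j(1-q_j)$. So $\Pr(\mathcal E)=\Omega(1)$.

**The real program.** Reveal the remaining genes recursively, starting from the output gene. This is the same procedure, unless some index $j\ge M$ is drawn twice.

Let $e_t$ be the expected number of gates that the procedure creates when sampling from $\mu_t$. Then $e_M=0$ and $(t+1)e_{t+1}=te_t+1+2e_t$. Thus $e_t+1=(t+1)/(M+1)$, and $e_N\le8d^{240}$.

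By Markov's inequality, with probability at least $1-1/n$ the procedure creates at most $B:=8nd^{240}$ gates, and so makes at most $2B+1$ draws. Each draw is uniform on at least $M$ indices. Two of the first $2B+1$ draws therefore coincide with probability at most

$$\frac{3B^2}M\le\frac{1536\,n^2d^{720}}N\le\frac1n ,$$

where we used $N\ge n^c$. So $\mathcal E$ also has probability $\Omega(1)$ for the real program. This remains true after removing the assumption on the first $M$ nodes, by Lemma 4.

On $\mathcal E$ the advantage is non-zero. Exchanging XOR and XNOR at the root preserves $\mathcal E$ and the uniform distribution, and flips the sign of the advantage. So the advantage is positive with probability at least $\Pr(\mathcal E)/2$. ∎

Size pressure might seem to keep the algorithms away from such large programs. However, it does not act on inactive nodes, which keep being randomised. This gives the main result.

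**Theorem 7.** *Consider any setting of Table 1, a constant $\lambda>3$, and $n^c\le D\le2^n$ with $c$ as in Theorem 6. Let the target be a parity of at least two inputs, or its negation, and use the complete training set. From every initial program, the expected runtime is $O(D^{\kappa+1})$ for the (1+1) CGP$_\lambda$ and $O(nD^{\kappa+2})$ for the SMO-CGP.*

*Proof.* By Theorem 2 and $\kappa\ge2$, it suffices to show that a positive advantage appears within $O(D^3/n)$ expected evaluations.

Call a program *blank* if its output is connected to an input. It has size $0$ and advantage $0$. As long as no positive advantage has appeared, both algorithms accept every blank offspring, and in the SMO-CGP it replaces the whole population. We divide the run into attempts of two stages each.

*Stage 1* lasts until a blank offspring is generated. From any parent this has probability at least $\frac1\ell\cdot\frac{n-1}{N-1}$. So the stage takes $O(D^2/n)$ expected evaluations.

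*Stage 2* lasts until the output gene, which is the only active gene, is next mutated. With SAM this is a single call of the operator. With probabilistic mutation it takes $\ell$ iterations in expectation, and all offspring before the last are blank and accepted.

For SAM, we generate the order in which genes are mutated by independent Poisson clocks of rate $1$. Each inactive gene has some number $m\ge2$ of possible values. Mutating it at rate $1$ is equivalent to *redrawing* it uniformly from all $m$ values at rate $m/(m-1)$. Likewise, mutating it with probability $1/\ell$ is equivalent to redrawing it with probability $m/((m-1)\ell)$.

For both operators, the first redrawing times of the inactive genes and the time $\tau$ at which the output gene is mutated are independent. Each of these redrawing times is stochastically at most $\tau$. The probability that all inactive genes are redrawn by time $\tau$ is therefore at least the probability that a given one of $\ell$ independent copies of $\tau$ is maximal. This is at least $1/\ell$.

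On this event, the function nodes of the last offspring are uniformly random. Its output gene is independently uniform on all nodes except one input. Inputs have advantage $0$, so by Theorem 6 this offspring has positive advantage with probability $\Omega(1)$.

Thus, whatever the past, an attempt has expected length $O(D^2/n)$ and succeeds with probability $\Omega(1/D)$. ∎

## 5 Analysis of Affine Gates and Short Genotypes

We now show that the speedup needs both the nonlinear gates and the redundancy.

**Theorem 8.** *Let the target be $\mathrm{XOR}_n$ or its negation, with $n\ge3$. Run the SMO-CGP, or the (1+1) CGP$_\lambda$ with any $\lambda\ge1$, from a uniformly random program. Use either mutation operator, either size measure, and any set $F$ of Boolean functions of two arguments. The probability that the runtime is at most $\tau$ is bounded by*

*(i) $\tau\big/\binom n{\lfloor n/2\rfloor+1}$ for every $D$, if all functions in $F$ are affine;*

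*(ii) $\tau\exp\big(-n(1-2/n)^D\big)$ for every $F$.*

*In particular, the expected runtime is $\Omega(2^n/\sqrt n)$ for affine $F$, and $e^{\Omega(n)}$ for $D=O(n)$.*

*Proof.* Consider the *blind* algorithm, which treats every advantage as $0$. It agrees with the real one until a program with non-zero advantage is generated. By a union bound, it suffices to bound the probability that the $t$-th program $y$ of the blind algorithm has $A(y)\ne0$. We may assume that the output of $y$ is connected to a function node.

Choose a permutation of the inputs separately for each function node, and apply it to those connections of the node that point to inputs. This transformation preserves the active function nodes, both size measures and the initial distribution. It also commutes with both mutation operators. So it preserves the distribution of $y$. Condition on the orbit of $y$ under all such transformations. Then different function nodes read independent, uniformly random inputs, at most two each.

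(i) Up to negation, $y$ is the parity of a set $S_1\triangle\cdots\triangle S_m$. Here $S_i$ is the set of inputs contributed directly by the $i$-th node that influences the output. The $S_i$ are independent, and each is uniform among the sets of some fixed size at most $2$. A non-zero advantage requires their symmetric difference to be $[n]$.

In that case, some partial symmetric difference has size $\lfloor n/2\rfloor$ or $\lfloor n/2\rfloor+1$. Condition on the first index at which this happens and on that size. By symmetry, the partial symmetric difference is uniform among the sets of its size, and it is independent of the remaining $S_i$. So the total equals $[n]$ with probability at most $1/\binom n{\lfloor n/2\rfloor+1}$.

(ii) A function that ignores some input has advantage $0$. So every input must be read by a function node. We only increase the probability of this by assuming that each node reads a uniformly random pair of inputs. Input $i$ is then unread with probability $\beta:=(1-2/n)^D$.

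Conditioning on $i$ being unread has the same effect as replacing $i$, in each pair that contains it, by a random input outside that pair. This can only make it more likely that the inputs $1,\dots,i-1$ are all read. By Bayes' rule, given that they are all read, $i$ is unread with probability at least $\beta$. Hence all inputs are read with probability at most $(1-\beta)^n\le e^{-\beta n}$. ∎

## 6 Conclusions and Discussions

With the complete training set, the hardness of parity for CGP depends on how CGP is configured. For $D=\lceil n^c\rceil$ and either form of size control, the function set $\{\mathrm{XOR}\}$ needs exponentially many evaluations, while the six gates of $F_6$ with probabilistic mutation need only polynomially many. The nonlinear gates create a small advantage, and size pressure then removes them without losing it. This does not contradict [16], since the algorithms respond to differences of a single row among $2^n$.

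The proof relies on the inactive nodes of CGP. Every tree with fewer than $n$ leaves has advantage $0$ for $\mathrm{XOR}_n$. So SMO-GP, started from a single leaf, keeps no larger tree until one mutation supplies all $n$ inputs at once. CGP can assemble such a program in its inactive nodes at no cost in size.

Several questions remain open.

- Can size control be removed? Equation (1) allows the advantage to fall when a gate is eliminated, and the plain (1+1) CGP rejects such steps.
- How much redundancy is needed? Theorem 8 rules out linear $D$, while the exponent in Theorem 6 is very large.
- Does SAM suffice with $F_6$? Our argument needs to make a gate constant, which takes two genes in $F_6$.
- Does a similar result hold for the set $\{\mathrm{AND},\mathrm{OR},\mathrm{NAND},\mathrm{NOR}\}$? Both Lemma 1 and Lemma 3 use XOR gates.
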